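\documentclass[runningheads,envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\spnewtheorem{fact}[theorem]{Fact}{\bfseries}{\itshape}
\newenvironment{proofqed}{\begin{proof}}{\qed\end{proof}}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\SAT}{\mathsf{SAT}}
\newcommand{\FSAT}{\mathsf{FSAT}}
\newcommand{\SSAT}{\mathsf{SSAT}}
\newcommand{\ESAT}{\mathsf{ESAT}}
\newcommand{\tname}{\mathsf{name}}
\newcommand{\tprobe}{\mathsf{probe}}
\newcommand{\tclash}{\mathsf{clash}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\res}{{\upharpoonright}}
\renewcommand{\phi}{\varphi}

\title{Exhaustive Search over\\ Infinite Discrete Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Decidable Satisfaction without Finiteness}
\titlerunning{Exhaustive Search over Infinite Discrete Structures}
\institute{}

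\begin{document}
\maketitle

\begin{abstract}
Constructive finite model theory rests on the fact that quantifiers over a
finite domain preserve decidability. We ask which infinite structures have this
property when elements are given by numerical names, drawn from an arbitrary set
of numbers, and predicates are given by programs. We prove that a decidable
structure with equality has such an \emph{exhaustible} presentation if and only
if it is recursively saturated. The presentation can then be chosen so that the
decidable relations are exactly those that are first-order definable with
parameters. If the structure is also definably well-ordered, the presentation is
\emph{searchable}, meaning that witnesses can be computed. In particular, the
effective topos contains an infinite set that has decidable equality and
satisfies the principle of omniscience. We further classify, over all finite
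signatures, the decidability of satisfiability in searchable and in exhaustible
models. Wherever Trakhtenbrot's theorem applies, these are two different
undecidable problems strictly between finite and general satisfiability, and the
second is neither enumerable nor co-enumerable.
\end{abstract}

\section{Introduction}

Since its beginnings, constructive mathematics has drawn a sharp line between
quantification over a finite set and quantification over $\Nat$. A decidable
predicate on a finite set either has a witness or has none. Bishop called this
alternative the principle of omniscience~\cite{Bishop}, and its instance for
$\Nat$, read effectively, solves the halting problem.

The same line shapes constructive model theory. In their account of
Trakhtenbrot's theorem~\cite{Tra50}, Kirst and
Larchey-Wendling~\cite{KL20,KL22} work with listable domains and decidable
relations, so that first-order satisfaction is decidable. They show that the
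domain may be assumed \emph{discrete}, i.e.\ to have decidable equality, and
classify the signatures for which finite satisfiability is decidable. They also
point out that finiteness has several inequivalent constructive definitions. Now
the decidability of satisfaction uses nothing about the domain except
omniscience. So one may ask whether, in the effective interpretation that
underlies their synthetic approach, a discrete omniscient domain is just a
finite one.

There is good reason to expect so. Infinite omniscient sets do exist, as
Escard\'o has shown in many settings~\cite{Esc08,Esc13,Esc26}, but his examples
come from topology and have limit points, at which equality cannot be decided.
For total continuous functionals he proved that every set admitting exhaustive
search is compact~\cite{Esc08}, and a compact discrete space is finite. A set of
natural numbers admits exhaustive search only if it is finite. Likewise, the
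ordinal notations of~\cite{Esc26} denote one ordinal that is trichotomous and
another in which decidable subsets have least elements, and these two properties
cannot in general be combined constructively.

We show that the expectation is false, and that the dividing line is a
model-theoretic one. In the effective interpretation, an element is handed to a
program as one of its numerical names, and a decidable predicate is a program
whose answer does not depend on the choice of the name. We call a system of
names \emph{exhaustible} if an algorithm can tell from such a program whether
the predicate is empty, and \emph{searchable} if it can also produce a witness.
Our contributions are the following:
\begin{itemize}
\item a decidable structure with equality has an exhaustible presentation iff it
is recursively saturated, and in that case it has one in which every decidable
relation is definable with parameters (Theorem~\ref{thm:main});
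\item if the structure is also definably well-ordered, this presentation is
searchable (Theorem~\ref{thm:search}), so an infinite discrete omniscient set is
consistent with Church's thesis, Markov's principle and countable choice
(Corollary~\ref{cor:eff});
\item over finite signatures, the border of decidability for satisfiability in
searchable or exhaustible models is the same as for finite models, but beyond
this border the three problems are all different, and satisfiability in
exhaustible models is not even enumerable (Theorems~\ref{thm:monadic}
and~\ref{thm:rich}).
\end{itemize}

The construction starts from the device of Kreisel, Lacombe and
Shoenfield~\cite{KLS}: a name imitates an element until a given program has
answered on it, and may afterwards turn into another element. Their argument
needs limit points. Here, by contrast, the waiting name has to answer every
equality test against every other name, including names that wait for other
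programs. We resolve these conflicts by a non-effective selection of the valid
names, arranged so that only a bounded amount of information about the selection
matters for each program. This is close in spirit to the analysis of program
indices by Hoyrup and Rojas~\cite{HR}. That computability can be forced to imply
definability is familiar from generic copies of
structures~\cite{AKMS,Chisholm}, where the defining formulas are infinitary and
the copy is accessed through an oracle. Infinite discrete sets can also be
searched in computation with atoms~\cite{BKLT}, but there the machine model
hides the representation of the elements. Our programs are ordinary Turing
machines that see every bit of a name.

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:limits} collects
the obstacles to exhaustive search. The main construction occupies
Section~\ref{sec:construction}. We derive searchable structures in
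Section~\ref{sec:search} and the classification of signatures in
Section~\ref{sec:class}, and close with open problems in
Section~\ref{sec:discussion}.

\section{First-Order Satisfiability in Recursive Mathematics}
\label{sec:prelim}

Our meta-theory is classical, and computability always refers to Turing
machines. We fix a standard enumeration $(\Phi_e)_{e\in\Nat}$ of the partial
computable functions of all positive arities, where $\Phi_e$ has arity $k_e$.

\subsection{Presented Sets}

\begin{definition}
A \emph{presentation} of a set $X$ is a surjection $\nu:V\to X$ from an
arbitrary set $V\subseteq\Nat$. We call $u\in V$ a \emph{name} of $\nu(u)$.
\begin{itemize}
\item A function between presented sets is \emph{computable} if some program
maps every name of an argument to a name of the value.
\item An \emph{index} of $R\subseteq X^k$ is a number $e$ with $k_e=k$ such
that, for all $\vec u\in V^k$, $\Phi_e(\vec u)$ is $1$ if $\nu(\vec u)\in R$ and
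$0$ otherwise. If $R$ has an index, it is \emph{decidable}.
\item The presented set is \emph{discrete} if its equality is decidable.
\end{itemize}
\end{definition}

Nothing is required of a program on inputs outside $V$. Numbers name themselves,
and sums, products, subsets and quotients are presented in the obvious way.
Presented sets are also known as \emph{modest sets}. They interpret the data
types of constructive mathematics in Kleene realizability~\cite{Hyland,vO}. We
adapt the following terminology from~\cite{Esc08}.

\begin{definition}
A presented set $X$ is
\begin{itemize}
\item \emph{exhaustible} if there is an algorithm that, given an index of any
decidable $R\subseteq X$, halts and tells whether $R$ is empty;
\item \emph{searchable} if the algorithm moreover returns a name of an element
of $R$ whenever there is one.
\end{itemize}
\end{definition}

\begin{fact}\label{fact:closure}
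A set with finitely many names is searchable. Exhaustible sets are closed under
finite sums, finite products, decidable subsets and quotients, and so are
searchable sets.
\end{fact}

\begin{proofqed}
Given an index of $R\subseteq X\times Y$ and a name of $a\in X$, we compute an
index of $R_a=\{b\mid (a,b)\in R\}$. Exhausting $Y$ then yields an index of
$\{a\mid R_a\neq\emptyset\}$, to which we apply the algorithm for $X$. To
search, find $a$ first and then $b\in R_a$. The other claims are immediate.
\end{proofqed}

\subsection{Presented Structures}

Signatures are finite and may contain function and relation symbols. As
in~\cite{KL20}, equality is not built into the logic. A structure \emph{with
equality} has a symbol $=$ interpreted as the identity. \emph{Definable} always
means first-order definable with parameters.

\begin{definition}
A \emph{presentation of a structure} $\MM$ is a presentation of its domain $M$
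under which the functions of $\MM$ are computable and its relations are
decidable.
\end{definition}

So every presentation of a structure with equality is discrete. The next fact is
the counterpart of the decidability of satisfaction in finite models.

\begin{fact}\label{fact:sat}
In an exhaustible presentation of $\MM$, one can decide $\MM\vDash\phi(\vec a)$
from the formula $\phi$ and names of $\vec a$.
\end{fact}

\begin{proofqed}
By recursion on $\phi$ we compute a program for the relation that it defines,
calling the exhaustion algorithm at each quantifier.
\end{proofqed}

We need three standard notions that do not refer to presentations. A structure
$\MM$ is \emph{decidable} if $M$ is a decidable subset of $\Nat$ and
$\MM\vDash\phi(\vec a)$ can be decided from $\phi$ and $\vec a$. It is
\emph{definably well-ordered} if it has a definable linear order in which every
non-empty definable subset of $M$ has a least element. Finally, say that a set
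of formulas $\theta(v_1,\dots,v_k)$ \emph{covers} $M^k$ if every tuple satisfies
one of them. Then $\MM$ is \emph{recursively saturated}~\cite{BS} if every
enumerable cover of some $M^k$, by formulas with parameters from a fixed finite
set, has a finite subcover. This is the contrapositive of the usual condition
that finitely satisfiable enumerable types are realised. In particular,
$\omega$-saturated structures are recursively saturated.

\begin{definition}[Satisfiability]
For a signature $\Sigma$, we denote by $\FSAT(\Sigma)$, $\SSAT(\Sigma)$,
$\ESAT(\Sigma)$ and $\SAT(\Sigma)$ the sets of $\Sigma$-sentences that have,
respectively, a finite model, a model with a searchable presentation, a model
with an exhaustible presentation, and any model.
\end{definition}

Clearly
$\FSAT(\Sigma)\subseteq\SSAT(\Sigma)\subseteq\ESAT(\Sigma)\subseteq\SAT(\Sigma)$.

\section{Limits of Exhaustive Search}
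\label{sec:limits}

All our negative results come from one folklore observation.

\begin{lemma}\label{lem:bounded}
If $X$ is exhaustible, every computable $h:X\to\Nat$ is bounded.
\end{lemma}

\begin{proofqed}
Otherwise a machine halts iff it halts within $h(a)$ steps for some $a\in X$,
which we can decide by exhausting $X$.
\end{proofqed}

\begin{corollary}\label{cor:necessary}
A structure with an exhaustible presentation is recursively saturated.
\end{corollary}

\begin{proofqed}
Let $\theta_0,\theta_1,\dots$ enumerate a cover of $M^k$, and fix names for its
finitely many parameters. By Fact~\ref{fact:sat}, the map sending $\vec a$ to
the least $i$ with $\MM\vDash\theta_i(\vec a)$ is computable. It is bounded by
Fact~\ref{fact:closure} and Lemma~\ref{lem:bounded}.
\end{proofqed}

A \emph{splitting} of a presented set $X$ is a family of non-empty decidable
sets $A_s\subseteq X$, one for each binary string $s$, such that an index of
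$A_s$ is computable from $s$, and $A_{s0}$ and $A_{s1}$ are disjoint subsets of
$A_s$.

\begin{lemma}\label{lem:split}
An exhaustible set has no splitting.
\end{lemma}

\begin{proofqed}
Let $T$ be Kleene's tree~\cite{Kleene}, an infinite decidable binary tree with
no computable infinite path. Given a splitting and $a\in X$, the strings $s$
with $a\in A_s$ form a decidable chain that is closed under prefixes. Only
finitely many of them lie in $T$, since they would otherwise form a computable
path. So there is a least $n=h(a)$ such that $a\notin A_s$ for all $s\in T$ of
length $n$, and $h$ is computable. For $s\in T$ and $a\in A_s$ we have
$h(a)>|s|$, contradicting Lemma~\ref{lem:bounded}.
\end{proofqed}

For instance, no model of Presburger arithmetic and no real closed field has an
exhaustible presentation. Splittings would be given by the residue classes
modulo powers of two and by the dyadic subintervals of $(0,1)$, respectively.

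\section{Constructing Exhaustible Presentations}
\label{sec:construction}

We now prove the converse of Corollary~\ref{cor:necessary} for decidable
structures.

\begin{theorem}\label{thm:main}
For a decidable structure $\MM$ with equality, the following are equivalent:
\begin{enumerate}
\item $\MM$ is recursively saturated;
\item $\MM$ has an exhaustible presentation;
\item $\MM$ has an exhaustible presentation in which the decidable relations, of
every arity, are exactly the definable ones.
\end{enumerate}
\end{theorem}

\begin{proofqed}
Trivially (3) implies (2), and (2) implies (1) by
Corollary~\ref{cor:necessary}. If $M$ is finite, (3) holds with one name per
element. Otherwise, assuming (1), we construct a presentation $\nu$ of the set
$M$. It makes all definable relations decidable (Corollary~\ref{cor:decide}),
makes no others decidable (Lemma~\ref{lem:definable}), and is exhaustible
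(Corollary~\ref{cor:exhaust}). Lemma~\ref{lem:star} then makes the functions of
$\MM$ computable and keeps these three properties.
\end{proofqed}

For the rest of this section, $\MM$ is an infinite, decidable and recursively
saturated structure with equality.

Informally, we try to prevent each $e$ from being an index. To this end we offer
$\Phi_e$ names called \emph{probes}. A probe releases facts about a tuple
$\vec a$ until $\Phi_e$ returns a prescribed value on it, and then
\emph{freezes}. It can later be made to denote any tuple that satisfies the
finitely many released facts. If two probes with different values can be sent to
the same tuple, we send them there and thereby refute $e$. For a genuine index
this must be impossible, so its relation is constant on the definable set
attached to a probe, and by saturation finitely many such sets cover the domain.

To keep the released facts consistent, a probe speaks only about the names
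listed in its own \emph{context}, and it carries as \emph{advice} a guess at all
the choices made before $e$ is dealt with. The exhaustion algorithm does not
know the right guess, so it collects evidence for all of them.

\subsection{Tokens and Contexts}

\begin{definition}
Tokens and contexts are generated by simultaneous induction.
\begin{itemize}
\item A \emph{context} is a finite partial map that sends tokens of arity $k$ to
tuples in $M^k$ and has, for each $e$, at most two $e$-probes in its domain.
\item If $C$ is a context and $a\in M$, then $(C,a)$ is a \emph{plain token}. It
has arity $1$ and \emph{rank} $a$ (recall that $M\subseteq\Nat$).
\item If $C$ is a context with no $e$-probe in its domain, $\vec a\in M^{k_e}$,
$b\in\{0,1\}$ and $\alpha$ is a binary string, then $(C,\vec a,e,b,\alpha)$ is a
token, called an \emph{$e$-probe} with \emph{value} $b$ and \emph{advice}
$\alpha$. It has arity $k_e$ and rank $e$.
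\end{itemize}
For a token $x$ with first components $C$ and $\vec a$, we put $C_x:=C$ and
$C_x^+:=C\cup\{x\mapsto\vec a\}$.
\end{definition}

Tokens are finite objects, and the relation $z\in\dom C_x$ between tokens has no
cycles. In particular $x\notin\dom C_x$, and $C_x^+$ is a context. A token $x$
of arity $k$ supplies a tuple $\vec x$ of $k$ potential names, the codes of the
pairs $(x,1),\dots,(x,k)$. A context interprets the names of the tokens in its
domain componentwise.

A \emph{statement} is a sentence in the signature of $\MM$ that may use such
names as constants. It \emph{mentions} $x$ if it contains a name of $x$. It is
\emph{true in} a context $C$ if it mentions only tokens in $\dom C$ and holds in
$\MM$ under this interpretation. We fix an effective injective coding
$\chi\mapsto\#\chi$ of statements by numbers. For a set $T$ of tokens and a
formula $\chi$ with names, $\chi\res T$ is obtained by replacing the names of
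all tokens outside $T$ by distinct fresh variables and quantifying these
existentially in front.

\begin{definition}
An $e$-probe $x$ with value $b$ is \emph{frozen} if $\Phi_e(\vec x)=b$, and then
$t_x$ is the number of steps of this computation. For all other tokens,
$t_x:=\infty$.

For frozen $x$, the formula $\delta_x(\vec v)$ is obtained from the conjunction
of all statements $\chi$ that have $\#\chi<t_x$ and are true in $C_x^+$, by
replacing $\vec x$ with fresh variables $\vec v$. We say that $x$ \emph{fits} a
tuple $\vec c$ \emph{over} a context $E$ if $(\delta_x\res\dom E)(\vec c)$ holds
in $\MM$ when names are interpreted by $E$.
\end{definition}

The relation $n<t_x$ is decidable and the frozen probes are enumerable. As $\MM$
is decidable, for frozen $x$ we can compute $\delta_x$ and decide whether $x$
fits $\vec c$ over $E$. Notice that $\delta_x$ mentions only tokens in
$\dom C_x$.

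\subsection{Selecting the Valid Names}

There are three kinds of \emph{tasks}: $\tname(a)$ for $a\in M$,
$\tprobe(\vec a,e,b,\alpha)$ for parameters as in an $e$-probe, and $\tclash(e)$
for $e\in\Nat$. Fix a computable list $\tau_0,\tau_1,\dots$ in which each
$\tprobe$ task occurs infinitely often and each other task exactly once. Let
$n_e$ be the position of $\tclash(e)$.

A binary string records which of the first tasks are carried out. We define the
resulting context by a partial computable function $K$. Put
$K(\varepsilon):=\emptyset$. If $K(\alpha)$ is undefined, so are $K(\alpha0)$
and $K(\alpha1)$. If $K(\alpha)=E$, then $K(\alpha0):=E$, and $K(\alpha1)$
depends on the task $\tau_{|\alpha|}$:
\begin{itemize}
\item For $\tname(a)$, it is $E\cup\{(E,a)\mapsto a\}$.
\item For $\tprobe(\vec a,e,b,\beta)$, it is undefined if $\dom E$ contains an
$e$-probe, and is $E\cup\{(E,\vec a,e,b,\beta)\mapsto\vec a\}$ otherwise.
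\item For $\tclash(e)$, it is again undefined if $\dom E$ contains an $e$-probe.
Otherwise, call an $e$-probe \emph{available at $\alpha$} if it is frozen, has
advice $\alpha$, and does not lie in $\dom C_z$ for any $z\in\dom E$. Search for
available $e$-probes $x$ and $y$ with values $0$ and $1$, together with a tuple
$\vec c$ that both fit over $E$. For the first triple found,
$K(\alpha1):=E\cup\{x\mapsto\vec c,\ y\mapsto\vec c\}$. If there is none,
$K(\alpha1)$ is undefined.
\end{itemize}
In each case the added tokens are new and the result is a context.

The only non-effective step is the choice of a path
$\pi_0\subset\pi_1\subset\cdots$ of strings with $|\pi_n|=n$. We write
$E_n:=K(\pi_n)$. We put $\pi_{n+1}:=\pi_n1$ if $K(\pi_n1)$ is defined and, in
case $\tau_n=\tprobe(\vec a,e,b,\beta)$, the following holds in addition:
\begin{equation}\label{eq:probe}
\begin{array}{l}
\text{the probe $(E_n,\vec a,e,b,\beta)$ is not frozen, and $\Phi_e(\vec u)=b$}\\
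\text{for some tuple $\vec u$ of names that $E_n$ interprets as $\vec a$.}
\end{array}
\end{equation}
Otherwise $\pi_{n+1}:=\pi_n0$. Thus every $E_n$ is defined and
$E_0\subseteq E_1\subseteq\cdots$.

A token is \emph{added at step $n$} if it lies in
$\dom E_{n+1}\setminus\dom E_n$, and it is \emph{valid} if it is added at some
step. Let $V$ be the set of names of valid tokens, and let $\nu:V\to M$ be their
interpretation in $\bigcup_nE_n$. The $\tname$ tasks make $\nu$ surjective. By
construction, a valid token is frozen iff it was added by a $\tclash$ task.

\begin{lemma}\label{lem:early}
If $x$ is added at step $n$, every valid token in $\dom C_x$ lies in $\dom E_n$.
\end{lemma}

\begin{proofqed}
Unless $\tau_n$ is a $\tclash$ task, we have $C_x=E_n$. So let
$\tau_n=\tclash(e)$, and suppose that $z\in\dom C_x$ is added at a step
$m\geq n$. Since $x$ is an $e$-probe, $z$ is not. Hence $m>n$ and
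$x\in\dom E_m$. If $\tau_m$ is a $\tclash$ task, then $z$ is not available at
$\pi_m$, a contradiction. Otherwise $C_z=E_m$, which gives the cycle
$x\in\dom C_z$, $z\in\dom C_x$.
\end{proofqed}

\subsection{Deciding Satisfaction}

We next enumerate facts about names, without any reference to the path.

\begin{definition}
A statement $\chi$ is \emph{asserted} if one of the following holds:
\begin{enumerate}
\item[(a)] it mentions no token and holds in $\MM$;
\item[(b)] it mentions a token $x$ such that $\#\chi<t_x$ and $\chi$ is true in
$C_x^+$;
\item[(c)] it mentions an $e$-probe with advice $\alpha$ of length $n_e$, such
that $K(\alpha1)$ is defined and $\chi$ is true in $K(\alpha1)$.
\end{enumerate}
\end{definition}

The set of asserted statements is enumerable. It need not be consistent, but it
is correct on $V$.

\begin{lemma}\label{lem:truth}
A statement that mentions only valid tokens is asserted iff it holds in $\MM$
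under $\nu$.
\end{lemma}

\begin{proofqed}
This is clear if the statement $\chi$ mentions no token, so assume that it
mentions one.

Let $\chi$ hold under $\nu$. Among its tokens choose one, say $x$, that is added
last, at step $n$. Then $\chi$ is true in $E_{n+1}$. If $x$ is not frozen, then
$E_{n+1}=C_x^+$ and $t_x=\infty$, so (b) applies. If $x$ is a frozen $e$-probe,
then $n=n_e$ and $x$ has advice $\pi_n$, so (c) applies.

Conversely, let $\chi$ be asserted by (b) through a token $x$ added at step $n$.
If $x$ is not frozen, then $C_x^+=E_{n+1}$ and we are done. If $x$ is frozen,
then it fits $\nu(\vec x)$ over $E_n$, and $\chi$ is a conjunct of
$\delta_x(\vec x)$. The tokens of $\chi$ other than $x$ are valid and lie in
$\dom C_x$, hence in $\dom E_n$ by Lemma~\ref{lem:early}. So none of their names
is quantified in $\delta_x\res\dom E_n$, and $\chi$ holds under $\nu$.

Finally, let $\chi$ be asserted by (c) through an $e$-probe $x$ with advice
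$\alpha$. As $K(\alpha1)$ is defined, $\dom K(\alpha)$ contains no $e$-probe.
But $x\in\dom K(\alpha1)$, so $x$ was found in the search at $\alpha$ and is
frozen. Being valid, $x$ was then added at step $n_e$, where it was available at
$\pi_{n_e}$. Therefore $\alpha=\pi_{n_e}$ and $K(\alpha1)=E_{n_e+1}$, so $\chi$
holds under $\nu$.
\end{proofqed}

\begin{corollary}\label{cor:decide}
Under $\nu$, every definable relation is decidable. In particular, $\nu$ is
discrete.
\end{corollary}

\begin{proofqed}
Fix names of the parameters. Given names of the arguments, substitute them into
the defining formula, and wait until the resulting statement or its negation is
asserted.
\end{proofqed}

An algorithm cannot test whether a statement mentions only valid tokens. We use
the following substitute. A statement $\chi$ is \emph{safe} if $\chi\res T$ is
asserted for every set $T$ of tokens mentioned in $\chi$. As there are finitely
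many such sets, the safe statements are enumerable.

\begin{fact}\label{fact:safe}
\begin{enumerate}
\item A statement that mentions only valid tokens and holds under $\nu$ is safe.
\item If $\chi$ is safe, then $\chi\res\dom E_n$ is true in $E_n$ for every $n$.
\end{enumerate}
\end{fact}

\begin{proofqed}
In (1), every $\chi\res T$ holds under $\nu$ and is thus asserted by
Lemma~\ref{lem:truth}. For (2), apply the same lemma to $\chi\res T$, where $T$
consists of the tokens of $\chi$ that lie in $\dom E_n$.
\end{proofqed}

\subsection{Decidable Relations are Definable}

In this subsection and the next, let $e$ be an index of a relation
$R\subseteq M^k$ under $\nu$, with characteristic function $p$. We abbreviate
$E:=E_{n_e}$, and \emph{available} means available at $\pi_{n_e}$. A frozen
probe of the form $(E_n,\vec a,e,p(\vec a),\alpha)$ is called \emph{faithful for
$\vec a$}. If $x$ is faithful for $\vec a$, then $\delta_x$ mentions only valid
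tokens and $\delta_x(\vec a)$ holds under $\nu$.

\begin{lemma}\label{lem:key}
\begin{enumerate}
\item No $e$-probe is valid.
\item For every $\vec a\in M^k$ and every string $\alpha$, infinitely many
probes with advice $\alpha$ are faithful for $\vec a$.
\item For every $\vec c\in M^k$, some available $e$-probe fits $\vec c$ over
$E$, and all that do have value $p(\vec c)$.
\end{enumerate}
\end{lemma}

\begin{proofqed}
(1) Suppose that $x$ is added by $\tprobe(\vec a,e,b,\beta)$, with $\vec u$ as
in~\eqref{eq:probe}. Both $\vec x$ and $\vec u$ name $\vec a$, so
$\Phi_e(\vec x)=\Phi_e(\vec u)=b$. Then $x$ is frozen, against~\eqref{eq:probe}.
If $x$ and $y$ are added by $\tclash(e)$, then $\vec x$ and $\vec y$ name the
same tuple although $\Phi_e(\vec x)=0$ and $\Phi_e(\vec y)=1$. This is
impossible for an index.

(2) There are infinitely many $n$ such that
$\tau_n=\tprobe(\vec a,e,p(\vec a),\alpha)$ and all entries of $\vec a$ have
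names in $E_n$. For these, $K(\pi_n1)$ is defined by (1), and the second half
of~\eqref{eq:probe} holds. By (1) the probe is not added, so it is frozen. This
gives infinitely many different probes because $M$ is infinite and so the
contexts $E_n$ grow without bound.

(3) The set $\bigcup_{z\in\dom E}\dom C_z$ is finite. So by (2) some available
probe $y$ is faithful for $\vec c$. Since $\delta_y(\vec c)$ holds under $\nu$,
which agrees with $E$, the probe $y$ fits $\vec c$ over $E$. Its value is
$p(\vec c)$. If an available $e$-probe of the other value also fitted $\vec c$
over $E$, the search defining $K(\pi_{n_e}1)$ would succeed. Two $e$-probes
would then be added at step $n_e$, against (1).
\end{proofqed}

\begin{lemma}\label{lem:definable}
The relation $R$ is definable.
\end{lemma}

\begin{proofqed}
The formulas $\delta_x\res\dom E$ of the available $e$-probes $x$ form an
enumerable set, and their parameters are among the finitely many supplied by
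$E$. They cover $M^k$ by Lemma~\ref{lem:key}(3), so finitely many of them do. By
the same lemma, $R$ is defined by the disjunction of those in the finite
subcover that come from probes of value $1$.
\end{proofqed}

\subsection{Deciding Emptiness}

The formula just obtained depends on $\pi_{n_e}$, which cannot be computed from
$e$. We now remove this dependence. From the list of tasks, compute a number
$r_e$ that bounds the rank of every token that one of
$\tau_0,\dots,\tau_{n_e-1}$ could add. Let $T_e$ be the decidable set of all
tokens of rank at most $r_e$. Then $\dom E\subseteq T_e$. Moreover, $T_e$
contains only finitely many valid tokens, since at most one plain token and two
probes of each rank are valid.

\begin{definition}
Let $\alpha$ be a string of length $n_e$ and $b\in\{0,1\}$. A
\emph{$b$-witness for $\alpha$} is a non-empty finite set $Y$ of frozen
$e$-probes with value $b$ and advice $\alpha$, such that
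\begin{itemize}
\item for $b=1$, we have $Y=\{x\}$ and the statement
$\exists\vec v.\,\delta_x(\vec v)$ is safe;
\item for $b=0$, the statement
$\forall\vec v.\bigvee_{x\in Y}(\delta_x\res T_e)(\vec v)$ is safe.
\end{itemize}
A \emph{$b$-certificate} consists of $4n_e+1$ pairwise disjoint $b$-witnesses
for each string $\alpha$ of length $n_e$.
\end{definition}

The definition does not involve the path, and the $b$-certificates can be
enumerated uniformly in $e$ and $b$.

\begin{lemma}\label{lem:sound}
If there is a $1$-certificate, then $R\neq\emptyset$. If there is a
$0$-certificate, then $R=\emptyset$.
\end{lemma}

\begin{proofqed}
The context $E$ has at most $2n_e$ tokens $z$, and each $\dom C_z$ contains at
most two $e$-probes. So at most $4n_e$ frozen $e$-probes with advice $\pi_{n_e}$
fail to be available. Hence one of the certificate's witnesses $Y$ for
$\pi_{n_e}$ consists of available probes only.

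Let $b=1$ and $Y=\{x\}$. By Fact~\ref{fact:safe}(2), the statement
$(\exists\vec v.\,\delta_x(\vec v))\res\dom E$ is true in $E$. So $x$ fits some
$\vec c$ over $E$, and $p(\vec c)=1$ by Lemma~\ref{lem:key}(3).

Let $b=0$. By Fact~\ref{fact:safe}(2), the statement
$\forall\vec v.\bigvee_{x\in Y}(\delta_x\res T_e)(\vec v)$ holds under some
interpretation of its names that agrees with $E$ on the tokens in $\dom E$.
Given any $\vec c$, choose $x\in Y$ such that $(\delta_x\res T_e)(\vec c)$ holds
under this interpretation. Since $\dom E\subseteq T_e$, it follows that $x$ fits
$\vec c$ over $E$. Thus $p(\vec c)=0$ by Lemma~\ref{lem:key}(3).
\end{proofqed}

\begin{lemma}\label{lem:complete}
If $R\neq\emptyset$, there is a $1$-certificate. If $R=\emptyset$, there is a
$0$-certificate.
\end{lemma}

\begin{proofqed}
It suffices to find, for every $\alpha$ of length $n_e$ and every finite set $F$
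of probes, a witness of the right kind for $\alpha$ that is disjoint from $F$.

If $\vec a\in R$, Lemma~\ref{lem:key}(2) gives a probe $x\notin F$ with advice
$\alpha$ that is faithful for $\vec a$. By Fact~\ref{fact:safe}(1), $\{x\}$ is a
$1$-witness.

If $R=\emptyset$, let $Z$ be the set of frozen $e$-probes $x\notin F$ with value
$0$ and advice $\alpha$ such that $\delta_x\res T_e$ mentions only valid tokens.
The valid tokens in $T_e$ form a fixed finite set. Hence $Z$ is enumerable, and
the formulas $\delta_x\res T_e$ for $x\in Z$, read under $\nu$, have finitely
many parameters in all. They cover $M^k$, because $Z$ contains a faithful probe
for every tuple. By recursive saturation, the formulas of some finite
$Y\subseteq Z$ cover $M^k$. By Fact~\ref{fact:safe}(1), $Y$ is a $0$-witness.
\end{proofqed}

The set $Z$ is not obtained uniformly in $e$. This does no harm, as it only
serves to show that a certificate exists.

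\begin{corollary}\label{cor:exhaust}
The presentation $\nu$ is exhaustible.
\end{corollary}

\begin{proofqed}
Given an index $e$, search for a certificate of either kind. The search ends by
Lemma~\ref{lem:complete}, and its outcome is correct by Lemma~\ref{lem:sound}.
\end{proofqed}

\subsection{Naming Elements by Descriptions}

So far we can test names but have no way to produce them. We repair this by
letting a singleton name its element.

\begin{lemma}\label{lem:star}
Let $\nu$ be a discrete exhaustible presentation of a set $X$. Put
$\nu^*(i):=a$ whenever $i$ is an index of $\{a\}$ under $\nu$. Then $\nu^*$ is
an exhaustible presentation with the same decidable relations as $\nu$. Under
$\nu^*$, a name of $a$ can be computed from an index of $\{a\}$, and every
function $X^k\to X$ with a decidable graph is computable.
\end{lemma}

\begin{proofqed}
By discreteness, we can turn a $\nu$-name of $a$ into a $\nu$-index of $\{a\}$,
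which is a $\nu^*$-name of $a$. So $\nu^*$ is surjective, and a $\nu^*$-index of
a relation can be converted into a $\nu$-index. Conversely, $\vec a\in R$ iff
$R\cap(\{a_1\}\times\dots\times\{a_k\})\neq\emptyset$. Given a $\nu$-index of
$R$ and $\nu^*$-names of $\vec a$, we decide this by exhausting $X^k$ under
$\nu$. So the decidable relations agree, and $\nu^*$ is exhaustible. Converting
a $\nu^*$-index of $\{a\}$ into a $\nu$-index yields a $\nu^*$-name of $a$.
Finally, if $f$ has a decidable graph, an index of $\{f(\vec a)\}$ can be
computed from names of $\vec a$.
\end{proofqed}

This completes the proof of Theorem~\ref{thm:main}. It applies, for example, to
$(\mathbb Q,<)$, to the random graph, to the countable atomless Boolean algebra,
and to the countable algebraically closed fields of infinite transcendence
degree, all of which are $\omega$-saturated and have decidable copies. In the
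resulting presentations every computable function $M^k\to M$ is definable, since
its graph is decidable.

\section{Infinite Discrete Searchable Sets}
\label{sec:search}

The constructive existential quantifier asks for a witness, so omniscience
corresponds to searchability. This is strictly stronger than exhaustibility, in
contrast to the situation for total continuous functionals~\cite{Esc08}.

\begin{fact}\label{fact:dense}
The order $(\mathbb Q,<)$ has an exhaustible presentation, but no dense linear
order with at least two elements has a searchable one.
\end{fact}

\begin{proofqed}
The first claim is an instance of Theorem~\ref{thm:main}. In a searchable dense
order, start from names of some $a<b$ and put $A_\varepsilon:=(a,b)$. Given
$A_s=(a_s,b_s)$, search for $c\in A_s$ and put $A_{s0}:=(a_s,c)$ and
$A_{s1}:=(c,b_s)$. This splitting contradicts Lemma~\ref{lem:split}.
\end{proofqed}

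Witnesses are available when definable sets have canonical elements.

\begin{theorem}\label{thm:search}
A decidable, definably well-ordered structure with equality has a searchable
presentation iff it is recursively saturated. In that case, it has one in which
every non-empty decidable set has a least element, computable from an index.
\end{theorem}

\begin{proofqed}
One direction is Corollary~\ref{cor:necessary}. The other is trivial for finite
structures. For infinite ones, take the presentation $\nu^*$ of
Section~\ref{sec:construction}. Given an index of $R\subseteq M$, first decide
whether $R$ is empty. If it is not, then $R$ has a least element, because $R$ is
definable. Exhaustibility gives an index of the singleton
$\{a\in R\mid\text{no $b\in R$ has $b<a$}\}$, and Lemma~\ref{lem:star} turns it
into a name.
\end{proofqed}

Let $\LL$ be the linear order, with equality, that consists of $\Nat$ followed
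by the lexicographically ordered set $\mathbb Q\times\mathbb Z$.

\begin{corollary}\label{cor:order}
The order $\LL$ has a searchable presentation. In particular, there is an
infinite discrete searchable set.
\end{corollary}

\begin{proofqed}
The theory of $(\Nat,<)$ says that there is a least element $0$, that every
element has a successor, and that every element but $0$ has a predecessor. It
has effective quantifier elimination once $0$ and the successor are added to the
signature. The order $\LL$ is a model with computable order and successor, so it
is decidable, and it inherits the least element property for definable sets from
$\Nat$. It is $\omega$-saturated because its copies of $\mathbb Z$ are densely
ordered without endpoints. Now apply Theorem~\ref{thm:search}.
\end{proofqed}

\begin{corollary}\label{cor:eff}
In the effective topos, there is a subquotient $X$ of $\Nat$ with decidable
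equality and an injection $\Nat\to X$, such that
\[\forall p:X\to\{0,1\}.\ (\exists x.\,p\,x=1)\lor(\forall x.\,p\,x=0).\]
Hence, over intuitionistic higher-order arithmetic, the existence of such a set
is consistent with Church's thesis, Markov's principle and countable choice
together, and it does not imply the omniscience of $\Nat$.
\end{corollary}

\begin{proofqed}
We use standard facts about the effective topos~\cite{Hyland,vO}. Presented sets
and computable functions form a full subcategory, whose objects are subquotients
of $\Nat$. The exponential $\{0,1\}^X$ consists of the decidable subsets of $X$,
named by their indices. Take for $X$ the searchable presentation of $\LL$ given
by Theorem~\ref{thm:search}. The equality test realises
$\forall xy.\,x=y\lor x\neq y$, and the search algorithm realises the displayed
formula. The inclusion of $\Nat$ into $\LL$ is computed by repeatedly taking
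least elements. Finally, the topos validates the three principles named, and
Church's thesis refutes the omniscience of $\Nat$.
\end{proofqed}

\section{Signature Classification}
\label{sec:class}

Call a signature \emph{rich} if it has a relation symbol of arity at least two,
or both a unary relation symbol and a function symbol of arity at least two.
These are exactly the signatures for which $\FSAT$ is undecidable~\cite{KL20}.
The others are quickly dealt with.

\begin{theorem}\label{thm:monadic}
If the finite signature $\Sigma$ is not rich, then $\FSAT(\Sigma)$,
$\SSAT(\Sigma)$, $\ESAT(\Sigma)$ and $\SAT(\Sigma)$ coincide and are decidable.
\end{theorem}

\begin{proofqed}
Either all relation symbols are nullary, so that sentences are essentially
propositional, or all symbols have arity at most one. In the second case,
satisfiable sentences without equality have finite models by the theorem of
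L\"ob and Gurevich (see~\cite{BGG}). So in both cases the enumerable set
$\FSAT(\Sigma)$ equals the co-enumerable set $\SAT(\Sigma)$.
\end{proofqed}

For rich signatures, we first check that the usual coding of structures by
graphs respects our notions. The four \emph{kinds} of models are the finite
ones, those with a searchable presentation, those with an exhaustible
presentation, and arbitrary ones.

\begin{lemma}\label{lem:compress}
Let $\Sigma$ be rich. From a sentence $\phi$ built from equality and any
relation symbols of positive arity, one can compute a $\Sigma$-sentence
$\phi^\Sigma$ that has a model of a given kind iff $\phi$ has a model with
equality of that kind.
\end{lemma}

\begin{proofqed}
Let $\phi'$ be $\phi$ together with the axioms stating that $=$ is a congruence.
Take a binary symbol $G$, and variables $d$, $p_R$ for each relation symbol $R$
of $\phi'$ (including $=$), and $q_i$ for each argument position $i$. In
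$\phi'$, relativise all quantifiers to $\{x\mid G\,d\,x\}$ and replace each atom
$R\,\vec x$ by
\[\exists t.\ G\,p_R\,t\land
  \bigwedge\nolimits_i\exists u.\,(G\,t\,u\land G\,q_i\,u\land G\,u\,x_i).\]
Add the conjunct $\exists x.\,G\,d\,x$ and quantify $d$, the $p_R$ and the $q_i$
existentially. To obtain $\phi^\Sigma$, replace $G\,x\,y$ by $P(x,y,\dots,y)$ or
by $Q(f(x,y,\dots,y))$, using the symbols that make $\Sigma$ rich.

Let $\mathcal A$ be a model of $\phi$ with equality. Form a graph whose vertices
are the elements $a$ of $\mathcal A$, the pairs $(R,\vec a)$ and triples
$(R,\vec a,i)$ for $\vec a\in R^{\mathcal A}$ and positions $i$ of $R$, and
distinct markers $d,p_R,q_i$. Its edges are
\[d\to a,\qquad p_R\to(R,\vec a)\to(R,\vec a,i)\to a_i,\qquad
  q_i\to(R,\vec a,i).\]
Let $P$ hold iff its first two arguments form an edge. Alternatively, let
$Q:=\{d\}$ and let $f$ return $d$ if its first two arguments form an edge, and
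$q_1$ otherwise. All other relations are empty and all other functions constant.
This is a model of $\phi^\Sigma$. It is of the same kind as $\mathcal A$, by
Fact~\ref{fact:closure} and because the edge relation is decidable when equality
in $\mathcal A$ is.

Conversely, in a model of $\phi^\Sigma$ the above formulas define a model of
$\phi'$. Its quotient by the interpretation of $=$ is a model of $\phi$ with
equality, and is of the same kind by Facts~\ref{fact:closure}
and~\ref{fact:sat}.
\end{proofqed}

Although exhaustible models can be infinite, a single sentence can force them to
be finite.

\begin{lemma}\label{lem:counter}
There is a sentence $\kappa$ over $=$ and two binary symbols $<$ and $B$ that
has a model with equality on each order $\{0,\dots,n\}$ and on $(\Nat,<)$, while
none of its infinite models with equality has an exhaustible presentation.
\end{lemma}

\begin{proofqed}
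Let $\kappa$ state that $<$ is a strict linear order with a least element $o$,
that every non-maximal element has an immediate successor, that
$\forall i.\,\neg B\,o\,i$, and that whenever $y$ is the successor of $x$,
\[\forall i.\ (B\,y\,i\leftrightarrow\neg B\,x\,i)\leftrightarrow
  \forall j<i.\,B\,x\,j.\]
The required models read $B\,x\,i$ as saying that the $i$-th binary digit of $x$
is $1$. An infinite model has an initial segment $0,1,2,\dots$ of type $\omega$,
whose elements are defined by a computable sequence of formulas. By induction on
$x$, the relation $B$ has its intended meaning on this segment. So the sets
$A_s:=\{x\mid B\,x\,i\leftrightarrow s_i=1\text{ for all }i<|s|\}$ are
non-empty. In an exhaustible presentation they would form a splitting by
Fact~\ref{fact:sat}, against Lemma~\ref{lem:split}.
\end{proofqed}

The last ingredient is a supply of exhaustible models that cannot be recognised
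effectively. It comes from the theorem of Boone and Rogers~\cite{BR}: there is
no partial algorithm that, for every finite presentation of a group with
solvable word problem and every word $w$, decides whether $w=1$ in that group.

\begin{lemma}\label{lem:group}
Let $H$ be a finitely generated group with solvable word problem, acting on
$H\times\Nat$ by $g(h,n):=(gh,n)$. The set $H\times\Nat$, with equality and the
graphs of the generators, has an exhaustible presentation.
\end{lemma}

\begin{proofqed}
Add a function symbol for each generator and its inverse. We eliminate
$\exists x$ from a conjunction of literals as follows. Literals $gx=hx$ and
$gx\neq hx$ are evaluated using the word problem, as the action is free. If a
literal $gx=hy$ with another variable $y$ remains, substitute $g^{-1}hy$ for
$x$. Otherwise the remaining literals in $x$ exclude only finitely many values
and can be dropped. So the structure has a decidable copy. A type in one
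variable over finitely many parameters either specifies an element of their
orbits, or is the unique type of an element outside these orbits. There are
infinitely many orbits, so the structure is $\omega$-saturated, and
Theorem~\ref{thm:main} applies.
\end{proofqed}

\begin{theorem}\label{thm:rich}
If the finite signature $\Sigma$ is rich, then
\begin{enumerate}
\item $\FSAT(\Sigma)\subsetneq\SSAT(\Sigma)\subsetneq\ESAT(\Sigma)
      \subsetneq\SAT(\Sigma)$;
\item $\SSAT(\Sigma)$ and $\ESAT(\Sigma)$ are not co-enumerable, hence
undecidable;
\item $\ESAT(\Sigma)$ is not enumerable.
\end{enumerate}
\end{theorem}

\begin{proofqed}
We use Lemma~\ref{lem:compress} throughout.

(1) Let $\iota$ state that $<$ is a strict linear order without a greatest
element, and let $\eta$ state that it is dense. The three inclusions are shown
to be strict by $\iota^\Sigma$ (Corollary~\ref{cor:order}), by
$(\iota\land\eta)^\Sigma$ (Fact~\ref{fact:dense}), and by
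$(\iota\land\kappa)^\Sigma$ (Lemma~\ref{lem:counter}).

(2) Let $\phi$ be a sentence over one binary relation symbol that does not occur
in $\kappa$. If $\phi$ has a finite model, so does $\phi\land\kappa$, and
$(\phi\land\kappa)^\Sigma\in\SSAT(\Sigma)$. If
$(\phi\land\kappa)^\Sigma\in\ESAT(\Sigma)$, then $\phi$ has a finite model by
Lemma~\ref{lem:counter}. So finite satisfiability over a binary relation reduces
to both problems, and it is not co-enumerable by Trakhtenbrot's
theorem~\cite{Tra50,KL20}.

(3) Given a finite presentation of a group $H$ and a word $w$, let $\psi$ have a
binary symbol for each generator. It states that these are graphs of
permutations, that every relator acts as the identity, and that $w$ moves some
point. If $w=1$ in $H$, then $\psi$ has no model with equality. If $w\neq1$ and
$H$ has solvable word problem, then $\psi^\Sigma\in\ESAT(\Sigma)$ by
Lemma~\ref{lem:group}. If $\ESAT(\Sigma)$ were enumerable, we could look for
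$\psi^\Sigma$ in its enumeration while searching for a derivation of $w=1$ from
the relators. This is a partial algorithm of the kind excluded by Boone and
Rogers.
\end{proofqed}

\section{Discussion}
\label{sec:discussion}

In the effective interpretation, decidable equality and decidable quantification
together do not amount to finiteness. They do not even determine the same
satisfiable sentences. For example, the proof of Trakhtenbrot's theorem
in~\cite{KL20} relies on the well-foundedness of strict orders on finite types,
and this fails for the searchable order $\LL$. For decidable structures, the
role that compactness plays for continuous functionals is taken by recursive
saturation. That is a compactness property of the types over each finite set of
parameters, and it is compatible with discreteness because different predicates
may use different parameters.

The algorithms that decide satisfaction and emptiness are explicit, but the set
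of valid names is selected with the help of the halting problem, and the
correctness proof is classical. Corollary~\ref{cor:eff} is therefore a result
about the realizability model. It does not define an infinite discrete
searchable type in axiom-free type theory, and our proofs have not been
mechanised.

Three questions remain open. First, we have characterised the decidable
structures with a searchable presentation only among the definably well-ordered
ones. By Fact~\ref{fact:dense}, recursive saturation is not enough in general,
and we do not know whether an algebraically closed field can be searchable.
Second, we do not know whether $\SSAT(\Sigma)$ is enumerable for rich $\Sigma$,
nor the exact complexity of $\ESAT(\Sigma)$. Third, Theorem~\ref{thm:main}
starts from a decidable copy of the structure, and it would be interesting to
find the right criterion when there is none.

\end{document}
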